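\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\title{List-Decodable Graph Embedding with a Majority of Noisy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose \textit{list graph embedding} for recovering the geometry of feature vectors when an adversary, after seeing the correct link weights, adds $\alpha$ times as much noise. The feature vectors lie on an unknown closed connected manifold of fixed dimension. The correct weights have a Gaussian similarity of small bandwidth as their mean and satisfy a second-moment bound. The noise must overlap little with this similarity, and its density between a node and a small neighborhood must stay a fixed margin below the peak correct density. If neighborhoods contain $\gtrsim\log n$ nodes and the correct degree is $\gtrsim(1+\alpha)^2$, the method returns $\exp(O(\log^2(2+\alpha)))$ candidates, each in polynomial time. With high probability, one of them approximates the geodesic distances among almost all nodes. We prove that this list size is optimal, up to the constant in the exponent, when the permitted noise density exceeds half of the peak. Without the margin, exponentially many candidates are needed.
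\end{abstract}

\section{INTRODUCTION}

Graph embedding (GE) represents the nodes of a graph by \textit{feature vectors} whose similarities explain the link weights. It is fragile when the links are local, since a few wrong links between distant nodes can destroy the recovered geometry. For Isomap \citep{tenenbaum}, this is known as the short-circuit problem \citep{bala}.

To robustify GE, \citet{okuno} proposed the empirical moment $\beta$-score (EMBS). Their noise model has two attractive features. It specifies only two moments of the weights. Moreover, following \citet{fujisawa}, it does not require the amount of noise to be small; only the \textit{overlap} between the noise and the correct expected weights must be small. However, their guarantee holds on a parameter set defined through the unknown noise, and their optimization result is local. It remains to ask what can actually be recovered when most links are noise.

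Existing results on geometry recovery under heavy noise rely on the noise being random. \citet{partha} and \citet{kahle} remove Erd\H{o}s--R\'enyi links from geometric graphs of at least logarithmic degree. The closest work is \citet{abraham}, who separate a union of $\alpha$ independent small-world graphs with locally different metrics, at degree $\Omega(\alpha^3\log^2n)$. Without noisy links, unknown manifolds are reconstructed with explicit rates by \citet{huang24,huang25,huang26}. For a majority of adversarial data, the standard remedy is to output a list \citep{balcan08,charikar}. In particular, \citet{charikar} list the parts of a planted partition when most nodes are adversarial. In our problem, every node may have mostly wrong links, and a single candidate has to be right along the whole manifold.

We show that a list whose size does not depend on the number $n$ of nodes suffices, and we determine its size. We consider a Gaussian similarity with small bandwidth on a fixed manifold. In addition to a local version of the overlap condition, we assume that the noise density between a node and a small neighborhood is at most $\xi$ times the peak correct density, apart from a few nodes. The noise is otherwise arbitrary.

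The contributions are the following, where $\alpha$ is the noise-to-signal ratio.
\begin{enumerate}[(1)]
\item We introduce a convex \textit{capped moment score}. Its global minimizer converts the sparse noisy graph into a bounded matrix that represents the correct weights in every neighborhood (Theorem~\ref{theo:score}).
\item For any $\xi<1$, we compute $\exp(O(\log^2(2+\alpha)))$ candidates, one of which gives the geodesic distances among almost all nodes to any fixed accuracy. This needs $\gtrsim\log n$ nodes per neighborhood and correct degree $\gtrsim(1+\alpha)^2$, so the degree may be bounded. Given $O(\log(2+\alpha))$ trusted nodes from one random neighborhood, one candidate suffices (Theorem~\ref{theo:main}).
\item For $\xi>1/2$, both $\exp(\Omega(\log^2\alpha))$ candidates and, for a single output, $\Omega(\log\alpha)$ trusted nodes are necessary, already on a circle. For $\xi=1$, the list size jumps to $2^{\Omega(n)}$ (Theorem~\ref{theo:lower}).
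\end{enumerate}

\section{MOMENT-BASED GRAPH EMBEDDING}
\label{sec:model}

This section describes the noiseless model and recalls EMBS.

Let $\M\subset\mathbb{R}^K$ be a compact, connected, smooth submanifold of dimension $k\ge1$ without boundary. Feature vectors $\bs y_1,\ldots,\bs y_n$ are drawn independently from a continuous positive density $Q$ on $\M$. All lengths are measured in units of a bandwidth $r>0$. Thus $\ell(\bs z,\bs z'):=\|\bs z-\bs z'\|_2/r$, and $\dist$ denotes the geodesic distance divided by $r$. We put
\[
B(\bs z,t):=\{i\in[n]\mid \ell(\bs y_i,\bs z)\le t\},\qquad \phi(t):=e^{-t^2/2}.
\]
Given the feature vectors, the \textit{correct weights} $w^*_{ij}=w^*_{ji}\ge0$ $(i<j)$ are independent, and
\begin{align}
E(w^*_{ij})=\mu_{ij}:=\rho\,\phi(\ell(\bs y_i,\bs y_j)),\qquad E((w^{*}_{ij})^2)\le\sigma^2\mu_{ij},
\label{eq:model}
\end{align}
where $\rho\in(0,1]$. We set $w^*_{ii}=0$ and $\mu_{ii}=\rho$. Bernoulli and Poisson weights are examples. If $\M$ lies in the unit sphere, then $\log\mu_{ij}=\langle\bs y_i/r,\bs y_j/r\rangle-\gamma$ with $\gamma=r^{-2}-\log\rho$, which is the shifted inner product similarity used by \citet{okuno}. The quantities
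\[
m:=nr^k,\qquad d:=\rho m
\]
are, up to constants, the size of a neighborhood and the expected correct degree. We observe only link weights and use no data vectors.

A \textit{candidate} is an $n\times n$ matrix $D$. It is \textit{$\delta$-accurate} if there is a set of at most $\delta n$ nodes outside which every pair satisfies
\begin{align}
|D_{ij}-\dist(\bs y_i,\bs y_j)|\le\delta\,(\dist(\bs y_i,\bs y_j)+1).
\label{eq:accurate}
\end{align}
If $\M$ is the whole unit sphere, then $\cos(rD_{ij})=\langle\bs y_i,\bs y_j\rangle+O(\delta)$ for those pairs.

For observed weights $w_{ij}$ and model values $\Gamma_{ij}$, EMBS is the sum of $-w_{ij}(\Gamma_{ij}^\beta-1)/\beta+\Gamma_{ij}^{1+\beta}/(1+\beta)$. For $\beta=1$, the summand is $-w_{ij}\Gamma_{ij}+\Gamma_{ij}^2/2$ up to a constant.

For a matrix $Y$, we write $Y(S,S'):=\sum_{i\in S,j\in S'}Y_{ij}$ and $Y(j,S):=Y(\{j\},S)$. The operator norm, the nuclear norm and the entrywise product are denoted by $\|\cdot\|$, $\|\cdot\|_*$ and $\circ$.

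\section{LIST GRAPH EMBEDDING}

Section~\ref{subsec:noise} defines the noise, and Section~\ref{subsec:score} introduces the capped moment score. We prove its robustness in Section~\ref{subsec:robust}. Section~\ref{subsec:alg} gives the algorithm and the main theorem, and Section~\ref{subsec:lower} gives the matching lower bounds.

\subsection{Two Difficulties Caused by Heavy Noise}
\label{subsec:noise}

We observe a symmetric non-negative matrix $w$ with zero diagonal, which may be chosen after seeing all $\bs y_i$ and $w^*_{ij}$. The noise $\eta_{ij}:=|w_{ij}-w^*_{ij}|$ is required to satisfy the following for every $\bs z\in\M$.
\begin{enumerate}[(N1)]
\item \textbf{Amount:} $\eta(B(\bs z,1),[n])\le\alpha d\,|B(\bs z,1)|$.
\item \textbf{Overlap:} $\sum_{i\in B(\bs z,1)}\sum_j\eta_{ij}(\mu_{ij}/\rho)^\beta\le\varepsilon d\,|B(\bs z,1)|$.
\item \textbf{Density:} for each $t\in[a,2a]$, all but $\varepsilon m$ nodes $j$ satisfy $\eta(j,B(\bs z,t))\le\xi\rho\,|B(\bs z,t)|$.
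\end{enumerate}
Here $\alpha$ may be large. (N2) is the condition of \citet{okuno}, imposed on the realized noise in each neighborhood. (N3) with $\xi<1$ and small $a$ says that noise does not tie an outsider to a neighborhood as strongly as its members are tied to one another. It plays the role of the small local correlation assumed by \citet{abraham}.

Two difficulties arise.
\begin{enumerate}[(i)]
\item The noise may contain complete rival geometries, so no score can single out the correct one.
\item When $d$ is bounded and $m$ is large, nearby nodes typically have no correct common neighbor. The noise, in contrast, may consist of small cliques, which dominate common-neighbor counts and the leading eigenvectors.
\end{enumerate}
We deal with (ii) by the score below and with (i) by a list.

\subsection{Proposed Capped Moment Score}
\label{subsec:score}

Fix $\M,Q,\sigma$, $\beta>0$, $a\in(0,1]$ and
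\begin{align}
0<\xi<\phi(3a)=e^{-9a^2/2}.
\label{eq:xi}
\end{align}
Every $\xi\in(0,1)$ is permitted once $a$ is small. Put $\kappa:=(\phi(3a)-\xi)/5$. The constants in $O(\cdot)$, the generic constant $c>0$, and a radius $R\ge10$ specified in Supplement~\ref{app:conc} depend only on these fixed quantities.

Given $\delta\in(0,1)$, we choose four constants in the following order: $\zeta$ sufficiently small, $\Lambda$ sufficiently large, $\tau$ sufficiently small, and $C$ sufficiently large. Each depends on the previous ones, and none depends on $n,r,\rho,\alpha$. We assume
\begin{align}
r\le1/C,\qquad\varepsilon\le1/C,\qquad m\ge C\log n,\qquad d\ge C(1+\alpha)^2.
\label{eq:regime}
\end{align}

Let $W_{ij}:=\min\{w_{ij},\sigma^2/\tau\}$, $\clip(x):=\min\{\max\{x,0\},1\}$ and $\Psi(x):=\int_0^x\clip(s)\,\mathrm{d}s$. For a cap $h>0$, the \textit{capped moment score} of a symmetric matrix $Z$ is
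\begin{align}
L_h(Z):=\sum_{i,j}\bigl\{-W_{ij}\min\{Z_{ij},1\}+h\Psi(Z_{ij})\bigr\}+\tau d\,\|Z\|_*.
\label{eq:score}
\end{align}
It is convex and coercive. For $Z_{ij}\in[0,1]$, the summand is that of EMBS with $\beta=1$ and $\Gamma=hZ$, divided by $h$. Let $H_h:=\clip(Z)$, applied entrywise to a minimizer $Z$. We use one high cap and one low cap:
\[
q:=\Lambda\rho\,H_{\Lambda\rho},\qquad \mathcal{N}(u):=\{j\mid (H_{\rho/\Lambda})_{uj}\ge1/2\}.
\]
The entries of $q$ lie in $[0,\Lambda\rho]$, however sparse the graph is.

\subsection{Robustness against Adaptive Noise}
\label{subsec:robust}

The next theorem shows that $q$ reproduces the correct weights inside every neighborhood and preserves (N3) outside it. It also shows that $\mathcal{N}(u)$ is typically a moderately sized set containing most nodes near $u$.

\begin{theo}
\label{theo:score}
Suppose that (\ref{eq:model}), (\ref{eq:xi}) and (\ref{eq:regime}) hold. With probability at least $1-1/n$, the following hold for every $w$ satisfying (N1)--(N3) and every $\bs z\in\M$, where $V:=B(\bs z,R)$.
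\begin{enumerate}[(a)]
\item $-O(dm/\Lambda)\le(q-\mu)(S,S')\le O(\tau dm)$ for all $S,S'\subset V$.
\item For each $t\in[a,2a]$, all but $O(\tau m)$ nodes $j\notin V$ satisfy $q(j,B(\bs z,t))\le(\xi+2\kappa)\rho|B(\bs z,t)|$.
\item $\sum_{u\in V}|V\setminus\mathcal{N}(u)|=O(m^2/\Lambda)$ and $\sum_{u\in V}|\mathcal{N}(u)|=O(\Lambda(1+\alpha)m^2)$.
\end{enumerate}
\end{theo}

\textbf{Proof:} We work on the events of Lemmas~\ref{lem:geometry} and \ref{lem:weights}; in particular $|V|=O(m)$. Fix any $h$, a minimizer $Z$, and $H=\clip(Z)$. The optimality condition of (\ref{eq:score}) is
\[
X-hH=\tau d\,G,\qquad G\in\partial\|Z\|_*,
\]
where $X_{ij}\in[0,W_{ij}]$ equals $W_{ij}$ if $Z_{ij}<1$ and $0$ if $Z_{ij}>1$. Since $\|G\|\le1$,
\begin{align}
W\circ(1-H)\le X\le W,\qquad\|X-hH\|\le\tau d.
\label{eq:kkt}
\end{align}
Every such subgradient satisfies $GZ=|Z|:=(Z^2)^{1/2}$. Taking the $i$th diagonal entry, and using $X_{ij}Z_{ij}\le W_{ij}$ and $H_{ij}Z_{ij}\ge H_{ij}^2$, we obtain
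\begin{align}
\tau d\,|Z|_{ii}+h\sum_jH_{ij}^2\le W(i,[n]).
\label{eq:node}
\end{align}
Thus the global penalty controls the complexity of $Z$ at each node separately.

The eigendecomposition gives $Z_{ij}=\langle\bs u_i,\bs v_j\rangle$ with $\|\bs u_i\|_2^2=\|\bs v_i\|_2^2=|Z|_{ii}$. By (\ref{eq:node}) and Lemma~\ref{lem:weights}(b), the number of $i\in V$ with $|Z|_{ii}>\tau\sqrt d$ is $O((1+\alpha)m/(\tau^2\sqrt d))\le\tau m$. By Lemma~\ref{lem:weights}(a), the pairs in $V^2$ involving these nodes have mass $O(\tau dm)$ under both $W$ and $\mu$. Replacing their vectors by zero and applying Lemma~\ref{lem:weights}(d), we have
\begin{align}
|((W-\mu)\circ H)(V,V)|=O(\tau dm).
\label{eq:generalize}
\end{align}

Take $h=\Lambda\rho$. By (\ref{eq:kkt}), $q(S,S')\le W(S,S')+\tau d|V|$, and Lemma~\ref{lem:weights}(a) gives the upper bound in (a). In particular $q(V,V)=O(dm)$. Since $\mu_{ij}\le\rho$, (\ref{eq:kkt}) and (\ref{eq:generalize}) yield
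\[
(W-X)(V,V)\le(W\circ H)(V,V)\le q(V,V)/\Lambda+O(\tau dm)=O(dm/\Lambda),
\]
which gives the lower bound. For $B=B(\bs z,t)$, we have $\|(q-X)\bs 1_B\|_2^2\le\tau^2d^2|B|$. Hence only $O(\tau^2m)$ nodes have $q(j,B)>W(j,B)+\kappa\rho|B|$, and (b) follows from Lemma~\ref{lem:weights}(c).

Now take $h=\rho/\Lambda$. By Lemma~\ref{lem:weights}(a), (\ref{eq:generalize}) and (\ref{eq:kkt}),
\[
(\mu\circ(1-H))(V,V)\le X(V,V)+O(\tau dm)\le h|V|^2+O(\tau dm)=O(dm/\Lambda).
\]
As $\mu_{ij}\ge\rho\phi(2R)$ on $V^2$, the first part of (c) follows. The second follows from $|\mathcal{N}(u)|\le4\sum_jH_{uj}^2$, (\ref{eq:node}) and Lemma~\ref{lem:weights}(b). \qed

Part (a) resembles the dense model theorem \citep{reingold}, which replaces a sparse object by a bounded one. That theorem needs a pseudorandom majorant for the whole object, which the noisy graph need not have.

\subsection{Seed-and-Grow Algorithm}
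\label{subsec:alg}

We guess one small ball and then move it over the manifold. Growing from a seed follows \citet{abraham}, and obtaining a seed by sampling and voting is familiar from community detection \citep{arora,balcan13}. What has to be proved here is that errors do not accumulate, so that only the first ball needs to be guessed.

Let $\bs x$ be uniform on the centered ball of radius $a$ in $\mathbb{R}^k$, and let $\bs e_1$ be a unit vector. For $t\ge0$ and a node set $S$, define
\[
f(t):=E\,\phi(\|\bs x-t\bs e_1\|_2),\qquad\omega(t):=\mathbb{P}(\|\bs x-t\bs e_1\|_2\le a),\qquad p_S(j):=\frac{q(j,S)}{\rho|S|}.
\]
The algorithm is given $k,\rho,m,\alpha,a,\xi,\sigma$ and the tuning constants, but not $\M$ or $Q$. One run consists of four steps, where $T=\lceil C_1\log(2+\alpha)\rceil$ and $C_1$ is a constant specified in Lemma~\ref{lem:seed}.

\textbf{Seed:} Draw a node $u_0$ uniformly, and draw $u_1,\ldots,u_T$ independently and uniformly from $\mathcal{N}(u_0)$. Store
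\[
S_0:=\Bigl\{j\in\mathcal{N}(u_0)\Bigm|\frac1{T\rho}\sum_{l=1}^Tq_{u_lj}\ge f(a)\Bigr\}.
\]

\textbf{Move:} For a stored set $S$, let
\[
U:=\{j\mid p_S(j)\ge\xi+4\kappa\},\qquad I:=\{j\mid p_S(j)\ge f(3a/4)\}\subset U.
\]
Let $\hat\mu$ minimize $\sum_{i,j\in U}(-q_{ij}\Gamma_{ij}+\Gamma_{ij}^2/2)$ over positive semidefinite $\Gamma$ with all $\Gamma_{ii}\le\rho$. Call $v\in I$ \textit{typical} if at least $\zeta^{4k+1}m$ nodes $u\in I$ satisfy $\sum_{j\in U}|\hat\mu_{uj}-\hat\mu_{vj}|\le\zeta^4d$. For each typical $v$, propose the set $S_v$ given by
\[
F_v:=\{j\in U\mid\hat\mu_{vj}\ge\rho\phi(a)\},\qquad S_v:=\{j\in U\mid p_{F_v}(j)\ge f(a)\}.
\]

\textbf{Grow:} Examine the proposals one at a time, and store a proposal if its symmetric difference with every stored set exceeds $\sqrt\zeta\,m$ in size. Apply Move once to every stored set.

\textbf{Output:} Join stored sets $S,S'$ if $o:=|S\cap S'|/\sqrt{|S||S'|}\ge\omega(a)$, by an edge of length $\omega^{-1}(o)+\sqrt\zeta$. Assign each node $j$ to a stored set maximizing $p_S(j)$. Let $D_{ij}$ be the shortest-path distance between the sets assigned to $i$ and $j$.

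A run is discarded if it stores more than $n$ sets, if an empty set makes a step undefined, or if the final graph is disconnected.

\begin{theo}
\label{theo:main}
Suppose that (\ref{eq:model}), (\ref{eq:xi}) and (\ref{eq:regime}) hold. With probability at least $1-1/n$ over the feature vectors and the correct weights, the following hold for every $w$ satisfying (N1)--(N3).
\begin{enumerate}[(a)]
\item Among $\lceil\exp(C\log^2(2+\alpha))\rceil$ independent runs, at least one returns a $\delta$-accurate candidate with probability at least $1-\delta$. Each run takes time polynomial in $n$.
\item Suppose that $u_1,\ldots,u_T$ are instead \textit{trusted nodes}, drawn independently and uniformly from $B(\bs y_{u_0},a)$ after $w$ is fixed. Then a single run returns a $\delta$-accurate candidate with probability at least $1-\delta$.
\end{enumerate}
\end{theo}

The proof is in Supplement~\ref{app:main}. Exceptional nodes in (\ref{eq:accurate}) cannot be avoided, because nodes may be isolated when $d$ is bounded. Part (b) is a semi-verified guarantee in the sense of \citet{charikar}: a few trusted nodes at one location determine the geometry everywhere.

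\subsection{Optimality of the List Size}
\label{subsec:lower}

Since the noise has the mass of $O(\alpha)$ correct graphs, one may expect $O(\alpha)$ candidates to suffice. This is false, because rival geometries can share their links.

\begin{theo}
\label{theo:lower}
Let $\M$ be a circle of length one, let $Q$ be uniform, and let the correct weights be Poisson. Fix $\beta,\varepsilon>0$, $a\in(0,1]$ and $\delta\le1/5$. In each case below, fix a sufficiently small $r$, and let $n\to\infty$ with $d/\log n\to\infty$. For any estimator returning $J$ candidates, there is random noise satisfying (N1)--(N3) with probability $1-o(1)$ for which the probability $P$ of listing a $\delta$-accurate candidate is bounded as follows.
\begin{enumerate}[(a)]
\item If $\xi>1/2$ and $\alpha=3^{b+1}$ for a fixed integer $b\ge2$, and the estimator also receives $u_0$ and $T\ge0$ trusted nodes, then
\[
P\le J\,(2\cdot3^b)^T\,2^{-b(b-1)/2}+o(1).
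\]
\item If $\xi=1$ and $\alpha=3$, and there are no trusted nodes, then $P\le J\,2^{-n/50}+o(1)$.
\end{enumerate}
\end{theo}

The proof is in Supplement~\ref{app:lower}. For $1/2<\xi<\phi(3a)$ and small $\varepsilon,r$, the instances in (a) satisfy the assumptions of Theorem~\ref{theo:main}. As $\alpha$ grows, the optimal list size is therefore $\alpha^{\Theta(\log\alpha)}$, and the optimal number of trusted nodes for a single output is $\Theta(\log\alpha)$. Part (b) shows that (N1) and (N2) alone do not identify the geometry, even up to a list of subexponential size.

\section{CONCLUSION}

We have shown that the geometry behind a sparse graph with Gaussian similarity can be list-decoded under heavy adaptive noise, provided that the noise has small overlap and density ratio $\xi<1$, and that (\ref{eq:regime}) holds. The threshold $\xi=1$ is sharp, and for $\xi>1/2$ the optimal list size is quasi-polynomial in the amount of noise. The results are theoretical: the constants are not optimized, and the scale parameters are assumed known. We do not know whether the requirement $d\gtrsim\alpha^2$ can be weakened.

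\clearpage
\appendix
\begin{flushleft}
\textbf{\Large Supplementary Material:}\par
{\Large List-Decodable Graph Embedding with a Majority of Noisy Links}
\end{flushleft}
\hrulefill

\section{Lemmas and Proofs}

\subsection{Concentration in All Neighborhoods}
\label{app:conc}

Besides the inequalities of Bernstein, Chernoff and Hoeffding, we use three standard results.
\begin{itemize}
\item \textit{Grothendieck's inequality.} If all $\|\bs u_i\|_2^2,\|\bs v_j\|_2^2\le s$, then $|\sum Y_{ij}\langle\bs u_i,\bs v_j\rangle|\le2s\|Y\|_{\infty\to1}$. Here $\|Y\|_{\infty\to1}$ is the maximum of $\bs x^\top Y\bs x'$ over sign vectors, and it is at most $4\max_{S,S'}|Y(S,S')|$.
\item \textit{Contraction} \citep[Theorem 4.12]{ledoux}. For independent random signs $\epsilon_l$ and $1$-Lipschitz functions $g_l$ with $g_l(0)=0$, we have $E\sup_{\bs x}|\sum\epsilon_lg_l(x_l)|\le2E\sup_{\bs x}|\sum\epsilon_lx_l|$, where $\bs x$ ranges over any bounded set.
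\item \textit{Talagrand's inequality} \citep[Theorem 1.1]{klein}. Let $\Phi$ be a countable supremum of sums of centered functions of independent variables. If each term is at most $L$ in absolute value and each sum has variance at most $v$, then $\mathbb{P}(\Phi\ge E\Phi+x)\le\exp(-x^2/(2v+4LE\Phi+3Lx))$.
\end{itemize}

The function $f$ is smooth, and $f(t)\ge\phi(t+a)$. Hence
\begin{align}
f(t)\ge\xi+5\kappa\qquad(0\le t\le2a).
\label{eq:f}
\end{align}
By the divergence theorem, $-f'(t)$ is a positive multiple of the integral of $x_1\phi(\|\bs x-t\bs e_1\|_2)$ over the sphere $\|\bs x\|_2=a$. Pairing $x_1$ with $-x_1$ shows that $f'(t)<0$ for $t>0$. Also, $-\omega'(t)$ is a positive multiple of $(a^2-t^2/4)^{(k-1)/2}$ on $[0,2a)$, and $\omega=0$ beyond $2a$. Thus $\omega$ is bi-Lipschitz on $[0,3a/2]$.

Let $\nu(\bs z)$ be $mQ(\bs z)$ times the volume of a $k$-dimensional ball of radius $a$. Its extreme values $\nu_{\min},\nu_{\max}$ are constant multiples of $m$. We fix $R\ge10$ such that
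\begin{align}
2\nu_{\max}(3/a)^k\phi(R-4)\le\kappa\nu_{\min}/4.
\label{eq:R}
\end{align}

\begin{lem}
\label{lem:geometry}
With probability at least $1-1/(2n)$, for all $\bs z,\bs z'\in\M$ and $t\le R+1$,
\begin{align*}
|B(\bs z,t)|&=\nu(\bs z)(t/a)^k+O(\tau m),\\
|B(\bs z,a)\cap B(\bs z',a)|&=\nu(\bs z)\,\omega(\ell(\bs z,\bs z'))+O(\tau m),\\
\textstyle\sum_{i\in B(\bs z,a)}\phi(\ell(\bs y_i,\bs z'))&=\nu(\bs z)\,f(\ell(\bs z,\bs z'))+O(\tau m),
\end{align*}
and $\mu(i,[n])=O(d)$ for all $i$. Moreover, $\ell(\bs z,\bs z')\le R$ implies $\dist(\bs z,\bs z')=\ell(\bs z,\bs z')+O(\tau)$ and $\nu(\bs z')=\nu(\bs z)+O(\tau m)$.
\end{lem}

\textbf{Proof of Lemma~\ref{lem:geometry}.}
As $r\to0$, the manifold $(\M-\bs z)/r$ converges in $C^1$ on bounded sets to the tangent space at $\bs z$. The convergence is uniform in $\bs z$, and $Q$ is uniformly continuous. This proves the last sentence and the three formulas for the expectations. (In the third formula, both sides are $O(\tau m)$ once $\phi(\ell(\bs z,\bs z')-a)\le\tau$, so only bounded distances matter.)

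Each left-hand side is a sum of independent $[0,1]$-valued variables with total mean $O(m)$. It deviates by $\tau m$ with probability at most $2e^{-c\tau^2m}$. For $s\le1$, an $s$-separated subset of $(\M,\ell)$ has $O(s^{-k}n/m)$ points. Since $m\ge C\log n$, we may take a union bound over $\tau$-nets of centers and radii. Inclusion of balls and the Lipschitz property of $\phi,f,\omega$ extend the formulas to all parameters. Finally, the part of $\M$ within distance $t$ of a point is covered by $O((1+t)^k)$ unit balls. Summing the Gaussian tail gives $\mu(i,[n])=O(d)$. \qed

\begin{lem}
\label{lem:weights}
Condition on feature vectors satisfying Lemma~\ref{lem:geometry}. With probability at least $1-1/(2n)$, the following hold for every $w$ satisfying (N1)--(N3) and every $\bs z$, where $V=B(\bs z,R)$.
\begin{enumerate}[(a)]
\item $|(W-\mu)(S,S')|=O(\tau dm)$ for all $S,S'\subset V$.
\item $W(V,[n])=O((1+\alpha)dm)$.
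\item For each $t\in[a,2a]$, all but $2\tau m$ nodes $j\notin V$ satisfy $W(j,B(\bs z,t))\le(\xi+\kappa)\rho|B(\bs z,t)|$.
\item $|\sum_{i,j\in V}(W_{ij}-\mu_{ij})\clip(\langle\bs u_i,\bs v_j\rangle)|=O(\tau dm)$ for all $\bs u_i,\bs v_j\in\mathbb{R}^n$ of squared norm at most $\tau\sqrt d$.
\end{enumerate}
\end{lem}

\textbf{Proof of Lemma~\ref{lem:weights}.}
Put $L=\sigma^2/\tau$ and $W^*_{ij}=\min\{w^*_{ij},L\}$. Then $|W-W^*|\le\eta$ entrywise. Since $(x-L)_+\le x^2/(4L)$, we have $0\le\mu_{ij}-EW^*_{ij}\le\tau\mu_{ij}/4$ for $i\ne j$.

The set $V$ is covered by $O(1)$ unit balls, and $\mu_{ij}\ge\rho\phi(2R)$ on $V^2$. Hence (N1) and (N2) give
\[
\eta(V,[n])=O(\alpha dm),\qquad\eta(V,V)=O(\varepsilon dm)\le\tau dm.
\]
The diagonal of $\mu$ on $V$ has mass $O(d)\le\tau dm$. It therefore suffices to prove (a) and (d) with $W^*-EW^*$ in place of $W-\mu$, and (b) with $W^*$ in place of $W$.

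Take a $1$-net of $\M$ with $O(n/m)$ points. Fix a net point $\bs z_0$ and put $V_0=B(\bs z_0,R+1)$, which contains $V$ whenever $\ell(\bs z,\bs z_0)\le1$. We bound the failure probabilities for this $\bs z_0$.

For fixed $S,S'\subset V_0$, the variable $W^*(S,S')$ has variance $O(dm)$ and independent terms bounded by $2L$. By Bernstein's inequality, it deviates by $\tau dm$ with probability at most $2e^{-c\tau^2dm}$. There are $e^{O(m)}$ pairs $(S,S')$ and $d\ge C$, which gives (a). The same bound for $W^*(V_0,[n])$, whose mean is $O(dm)$, gives (b).

For (c), put $B_0=B(\bs z_0,3)\supset B(\bs z,t)$. Every $j\notin V$ lies outside $B(\bs z_0,R-1)$. For all nodes outside that ball, (\ref{eq:R}) gives $\mu(j,B_0)\le\kappa\rho\nu_{\min}/4$, and the events $\{W^*(j,B_0)>\kappa\rho\nu_{\min}/2\}$ are independent. By Chebyshev's inequality, their probabilities sum to $O(\mu(B_0,[n])/d^2)=O(m/d)$. By Chernoff's bound, more than $\tau m$ of them occur with probability at most $2^{-\tau m}$. Since $|B(\bs z,t)|\ge\nu_{\min}/2$, (c) follows from (N3).

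For (d), by symmetry it suffices to bound
\[
\Phi:=\sup_{\bs u,\bs v}\Bigl|\sum_{i<j;\ i,j\in V_0}(W^*_{ij}-EW^*_{ij})\clip(\langle\bs u_i,\bs v_j\rangle)\Bigr|.
\]
Let $Y_{ij}=\epsilon_{ij}W^*_{ij}$ for $i<j$ in $V_0$, with independent random signs, and let $Y_{ij}=0$ otherwise. Apply symmetrization, then contraction to the functions $x\mapsto W^*_{ij}\clip(x/W^*_{ij})$ for the non-zero weights, and then Grothendieck's inequality. This gives $E\Phi\le8\tau\sqrt d\,E\|Y\|_{\infty\to1}$. Given $W^*$, the norm is a maximum of $4^{|V_0|}$ sub-Gaussian variables with variance proxy $\sum Y_{ij}^2$. Hence
\[
E\|Y\|_{\infty\to1}=O\Bigl(\sqrt{|V_0|\,\sigma^2\mu(V_0,V_0)}\Bigr)=O(m\sqrt d),
\]
and $E\Phi=O(\tau dm)$. By Talagrand's inequality, $\Phi\le E\Phi+\tau dm$ except with probability $e^{-c\tau^2dm}$.

A union bound over the net completes the proof, since $m\ge C\log n$. \qed

\subsection{Proof of Theorem~\ref{theo:main}}
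\label{app:main}

We fix the data so that Lemma~\ref{lem:geometry} and Theorem~\ref{theo:score} hold. Call a node set \textit{small} if it has at most $m/\sqrt\Lambda$ elements, and \textit{tiny} if it has at most $m/\Lambda^3$ elements. A set $S$ is a \textit{patch with center $\bs z\in\M$} if
\[
|B(\bs z,a)\setminus S|\le\zeta m,\qquad|S\setminus B(\bs z,a+\zeta)|\le m/\Lambda^2.
\]
A patch satisfies $|S\triangle B(\bs z,a)|=O(\zeta m)$. The second tolerance is much stricter than the first, because a wrongly included node can contribute as much as $\Lambda\rho$ to $q(j,S)$.

\begin{lem}
\label{lem:profile}
Let $V=B(\bs z,R)$, $\bs z'\in\M$ with $\ell(\bs z,\bs z')\le a$, and $s\in\{\zeta,\zeta^2\}$. Suppose that $|S\triangle B(\bs z',a)|=O(sm)$ and $|S\setminus V|\le m/\Lambda^2$. Then:
\begin{enumerate}[(a)]
\item $p_S(j)\le f(\ell(\bs y_j,\bs z'))+O(s)$ for all $j\in V$ outside a tiny set.
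\item $p_S(j)\ge f(\ell(\bs y_j,\bs z'))-O(s)$ for all $j\in V$ outside a small set.
\item If $S$ is a patch with center $\bs z$, then $p_S(j)\le\xi+3\kappa$ for all $j\notin V$ outside a tiny set.
\end{enumerate}
\end{lem}

\textbf{Proof of Lemma~\ref{lem:profile}.}
Put $S'=S\cap V$. For every $j$, we have $0\le q(j,S)-q(j,S')\le d/\Lambda$. Lemma~\ref{lem:geometry} gives
\[
\mu(j,S')=\rho\nu(\bs z')f(\ell(\bs y_j,\bs z'))+O(sd),\qquad|S|=\nu(\bs z')+O(sm).
\]
Apply Theorem~\ref{theo:score}(a) to $S'$ and the set of $j\in V$ with $(q-\mu)(j,S')>sd$. That set has size $O(\tau m/s)$, so it is tiny. Likewise, the set with $(q-\mu)(j,S')<-sd$ has size $O(m/(\Lambda s))$, so it is small. This proves (a) and (b). For (c), use $q(j,S)\le q(j,B(\bs z,a+\zeta))+d/\Lambda$, Theorem~\ref{theo:score}(b), and $|B(\bs z,a+\zeta)|=(1+O(\zeta))|S|$. \qed

\begin{lem}
\label{lem:seed}
There is a constant $C_1$, depending only on $\delta,\zeta,\Lambda$, with the following property. With trusted nodes, $S_0$ is a patch with probability at least $1-\delta$. Without them, it is a patch with probability at least $\frac14(c/(\Lambda^2(1+\alpha)))^T$.
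\end{lem}

\textbf{Proof of Lemma~\ref{lem:seed}.}
Sum Theorem~\ref{theo:score}(c) over a $1$-net with $O(n/m)$ points. The averages of $|B(\bs y_u,a)\setminus\mathcal{N}(u)|$ and $|\mathcal{N}(u)|$ over $u\in[n]$ are then $O(m/\Lambda)$ and $O(\Lambda(1+\alpha)m)$. Put $\bs z=\bs y_{u_0}$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
B(\bs z,a)\setminus\mathcal{N}(u_0)\text{ is small}\quad\text{and}\quad|\mathcal{N}(u_0)|\le\Lambda^2(1+\alpha)m.
\]
Fix such a $u_0$. Trusted nodes are independent and uniform on $S:=B(\bs z,a)$. Untrusted nodes all fall in $S:=B(\bs z,a)\cap\mathcal{N}(u_0)$ with probability at least $(c/(\Lambda^2(1+\alpha)))^T$, and conditionally on this they are independent and uniform on $S$. In both cases, all parts of Lemma~\ref{lem:profile} apply to $S$ with $\bs z'=\bs z$ and $s=\zeta^2$.

The variables $q_{u_lj}/\rho$ lie in $[0,\Lambda]$ and have mean $p_S(j)$. Their average deviates by more than $\zeta^2$ with probability at most $2\exp(-2T\zeta^4/\Lambda^2)$. Choose $C_1$ so that this is at most $\delta/(2\Lambda^5(1+\alpha))$ for every $\alpha\ge0$. Then, with probability at least $1-\delta/2$, the deviating nodes $j\in\mathcal{N}(u_0)$ form a tiny set.

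On this event, use Lemma~\ref{lem:profile}, (\ref{eq:f}) and $f'(a)<0$. The set $S_0$ lies in $B(\bs z,a+O(\zeta^2))$ apart from three tiny sets, and it contains $B(\bs z,a-O(\zeta^2))$ apart from three small sets. Thus it is a patch. \qed

The next lemma is the reason why errors do not accumulate.

\begin{lem}
\label{lem:move}
Apply Move to a patch $S$ with center $\bs z$. Every proposal is a patch. Moreover, for every $\bs z'\in\M$ with $\ell(\bs z,\bs z')\le a/4$, some proposal is a patch with center $\bs z'$.
\end{lem}

\textbf{Proof of Lemma~\ref{lem:move}.}
Let $V=B(\bs z,R)$. By Lemma~\ref{lem:profile} with $s=\zeta$ and by (\ref{eq:f}),
\begin{itemize}
\item $U\setminus V$ is tiny, and $I\setminus B(\bs z,a)$ is a union of two tiny sets;
\item $B(\bs z,2a)\setminus U$ and $B(\bs z,a/2)\setminus I$ are small.
\end{itemize}

We first bound the error of $\hat\mu$, using Grothendieck's inequality as in \citet{guedon}. In this paragraph, all matrices are restricted to $U^2$. Entries with an index in $U\setminus V$ have total mass $O(dm/\Lambda^2)$ under $q$ and $\mu$. Hence Theorem~\ref{theo:score}(a) gives $\|q-\mu\|_{\infty\to1}=O(dm/\Lambda)$. The matrix $\hat\mu$ is the Frobenius projection of $q$ onto a convex set. This set contains $\mu$, since the Gaussian kernel is positive definite. Therefore
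\[
\|\hat\mu-\mu\|_F^2\le\langle q-\mu,\hat\mu-\mu\rangle\le4\rho\|q-\mu\|_{\infty\to1}=O(d^2/\Lambda).
\]
As $|U|=O(m)$, we obtain $\sum_{i,j\in U}|\hat\mu_{ij}-\mu_{ij}|=O(dm/\sqrt\Lambda)$. Call $u\in U$ \textit{well fitted} if $\sum_{j\in U}|\hat\mu_{uj}-\mu_{uj}|\le\Lambda^{-1/4}d$. All but $O(\Lambda^{-1/4}m)$ nodes of $U$ are well fitted.

Let $v$ be typical. Among the $\zeta^{4k+1}m$ nodes witnessing this, there is a well-fitted $u\in B(\bs z,a)$, by the choice of $\Lambda$. Thus
\begin{align}
u\in B(\bs z,a),\qquad\sum_{j\in U}|\hat\mu_{vj}-\mu_{uj}|\le2\zeta^4d.
\label{eq:witness}
\end{align}
A node $j\in U$ that lies in $F_v\triangle B(\bs y_u,a)$ and has $|\ell(\bs y_j,\bs y_u)-a|\ge\zeta^2$ contributes at least $c\rho\zeta^2$ to this sum. There are thus $O(\zeta^2m)$ such nodes. The remaining annulus has $O(\zeta^2m)$ nodes, and $B(\bs y_u,a)\setminus U$ is small. Hence $|F_v\triangle B(\bs y_u,a)|=O(\zeta^2m)$.

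Since $F_v\setminus V$ is tiny, Lemma~\ref{lem:profile}(a,b) applies to $F_v$ with $\bs z'=\bs y_u$ and $s=\zeta^2$. As $f'(a)<0$, the set $S_v$ lies in $B(\bs y_u,a+O(\zeta^2))$ apart from two tiny sets. It contains $B(\bs y_u,a-O(\zeta^2))$ apart from two small sets. We have shown that, whenever (\ref{eq:witness}) holds, $S_v$ is a patch, and any point of $\M$ within $\zeta^2$ of $\bs y_u$ can serve as its center.

Finally, let $\ell(\bs z,\bs z')\le a/4$. The ball $B(\bs z',\zeta^2)\subset B(\bs z,a/2)$ has at least $c\zeta^{2k}m$ nodes, so it contains a well-fitted $v\in I$. For a small constant $c_0$, every well-fitted $u\in I\cap B(\bs y_v,c_0\zeta^4)$ satisfies
\[
\sum_{j\in U}|\hat\mu_{uj}-\hat\mu_{vj}|\le c_0\zeta^4\rho|U|+2\Lambda^{-1/4}d\le\zeta^4d.
\]
There are at least $c\zeta^{4k}m-O(\Lambda^{-1/4}m)\ge\zeta^{4k+1}m$ such nodes. So $v$ is typical, and (\ref{eq:witness}) holds with $u=v$. Hence $S_v$ is a patch with center $\bs z'$. \qed

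\begin{lem}
\label{lem:output}
If $S_0$ is a patch, the run returns a $\delta$-accurate candidate.
\end{lem}

\textbf{Proof of Lemma~\ref{lem:output}.}
By Lemma~\ref{lem:move} and induction, every stored set is a patch. Fix a center for each. Two patches with centers at distance $t\le1$ differ in $O((t+\zeta)m)$ nodes. The storing rule therefore makes the centers $c\sqrt\zeta$-separated. Thus at most $O(\zeta^{-k/2}n/m)\le n$ sets are stored.

We next show that the centers cover $\M$. Suppose that $\bs z'$ is within $a/4$ of a stored center. By Lemma~\ref{lem:move}, a patch with center $\bs z'$ is proposed. It differs in at most $\sqrt\zeta m$ nodes from some stored set, possibly itself, whose center we call $\bs z''$. Then $|B(\bs z',a)\setminus B(\bs z'',a)|=O(\sqrt\zeta m)$. By Lemma~\ref{lem:geometry}, $1-\omega(\ell(\bs z',\bs z''))=O(\sqrt\zeta)$, so $\ell(\bs z',\bs z'')=O(\sqrt\zeta)<a/4$. Consequently, the non-empty open set of points at distance less than $a/4$ from the centers is also closed. By connectedness it is all of $\M$, and the centers form an $O(\sqrt\zeta)$-net.

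For stored sets with centers $\bs z,\bs z'$, Lemma~\ref{lem:geometry} gives $o=\omega(\ell(\bs z,\bs z'))+O(\zeta)$. They are therefore joined if $\ell(\bs z,\bs z')\le3a/4$, and only if $\ell(\bs z,\bs z')\le3a/2$. When they are joined, the edge length lies between $\dist(\bs z,\bs z')$ and $\dist(\bs z,\bs z')+2\sqrt\zeta$. Thus no path is shorter than the geodesic distance between the centers at its ends. Conversely, cut a shortest geodesic between any two centers $\bs z,\bs z'$ into at most $2\dist(\bs z,\bs z')/a+1$ pieces of length at most $a/2$. Replacing each cut point by a nearest center gives a path of length at most
\begin{align}
\dist(\bs z,\bs z')+O(\sqrt\zeta)(\dist(\bs z,\bs z')+1).
\label{eq:path}
\end{align}

It remains to locate the nodes. Apply Lemma~\ref{lem:profile} with $s=\zeta$ to each stored patch, and discard all the exceptional sets. This discards $O(\zeta^{-k/2}n/\sqrt\Lambda)\le\delta n$ nodes. For a remaining node $j$, the patch with the nearest center has $p_S(j)\ge f(0)-O(\sqrt\zeta)>\xi+3\kappa$. By parts (c) and (a) of that lemma, the center $\bs z$ assigned to $j$ satisfies $\ell(\bs y_j,\bs z)\le R$ and $f(\ell(\bs y_j,\bs z))\ge f(0)-O(\sqrt\zeta)$. Since $f$ is strictly decreasing, $\dist(\bs y_j,\bs z)\le\delta/4$ for small $\zeta$. Together with (\ref{eq:path}), this proves (\ref{eq:accurate}). \qed

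Lemmas~\ref{lem:seed} and \ref{lem:output} prove Theorem~\ref{theo:main}(b). They also show that $\lceil4\log(1/\delta)(\Lambda^2(1+\alpha)/c)^T\rceil\le\exp(C\log^2(2+\alpha))$ runs suffice for (a).

Regarding the running time, a run solves at most $n+2$ convex programs, each expressible as a semidefinite program of polynomial size. Exact solutions are unnecessary. Since $\Psi'$ is $1$-Lipschitz, an objective gap $g$ in (\ref{eq:score}) gives $\|\clip(Z)-H_h\|_F^2\le2g/h$, and the objective defining $\hat\mu$ is strongly convex. As $\rho\ge1/n$, inverse-polynomial accuracy preserves all the estimates above. \qed

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{app:lower}

Identify $\M$ with $\mathbb{R}/\mathbb{Z}$, and write $\mu(x):=\rho\phi(\ell(x,0))$. In both parts, we construct one distribution of observed weights that has many valid explanations.

\textbf{Construction for (a).}
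Give each node an independent uniform point $s_i\in\mathbb{R}/\mathbb{Z}$ and an independent uniform color $\bs c_i\in\mathbb{F}_2^b$. For $\bs v\in\mathbb{Z}^b$, put $\pi(\bs v):=\sum_{l=1}^bv_l5^{-l}$. The points $\pi(\bs e)$, $\bs e\in\{-2,\ldots,2\}^b$, are $5^{-b}$-separated in $\mathbb{R}/\mathbb{Z}$. Define
\[
\mathcal{V}(\bs c):=\{\bs v\in\{-1,0,1\}^b\mid\langle\bs c,\bs v\rangle\equiv0\bmod2\},\qquad
g_{ij}:=\sum_{\bs v\in\mathcal{V}(\bs c_i+\bs c_j)}\mu(s_i-s_j-\pi(\bs v)).
\]
The matrix $g$ is symmetric.

Let $A$ be one of the $2^{b(b-1)/2}$ symmetric $b\times b$ matrices over $\mathbb{F}_2$ with zero diagonal. Write $[A\bs c]\in\{0,1\}^b$ for the integer representative of $A\bs c$, and put
\[
y_i^A:=s_i-\pi([A\bs c_i]).
\]
These positions are independent, uniform, and independent of the colors. Since $\bs c^\top A\bs c=0$ for all $\bs c$, the vector $[A\bs c_i]-[A\bs c_j]$ belongs to $\mathcal{V}(\bs c_i+\bs c_j)$. Its term in $g_{ij}$ is $\mu^A_{ij}:=\mu(y_i^A-y_j^A)$.

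For $i<j$, draw $w^*_{ij}\sim\mathrm{Po}(\mu^A_{ij})$ and $\eta_{ij}\sim\mathrm{Po}(g_{ij}-\mu^A_{ij})$ independently, and let $w=w^*+\eta$. For each $A$, this is an instance of (\ref{eq:model}) with $\sigma^2=2$. The joint law of $(s,\bs c,w)$ does not depend on $A$.

\textbf{Noise conditions.}
The noise mean $g_{ij}-\mu^A_{ij}$ is a sum of terms $\mu(y_i^A-y_j^A-\pi(\bs e))$ with $\bs0\ne\bs e\in\{-2,\ldots,2\}^b$. The term $\bs e$ is present exactly when
\begin{align}
\bs e+[A\bs c_i]-[A\bs c_j]\in\mathcal{V}(\bs c_i+\bs c_j).
\label{eq:present}
\end{align}
For fixed $\bs e$ and $\bs c_j$, at most half of the colors $\bs c_i$ satisfy (\ref{eq:present}). Indeed, if $\bs e$ has an odd entry, then (\ref{eq:present}) requires the non-trivial equation $\langle\bs c_i+\bs c_j,\bs e\rangle\equiv0$. Otherwise some $e_l=\pm2$, and (\ref{eq:present}) requires $(A(\bs c_i+\bs c_j))_l=1$.

Take $r$ small in terms of $b,\beta,\varepsilon,\xi,a$. As $n\to\infty$, positions and colors are equidistributed, uniformly over arcs and over $A$. The conditional means then satisfy the following with probability $1-o(1)$.
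\begin{itemize}
\item Each row sum of $g$ is at most $2.6\cdot3^bd$, since $\sqrt{2\pi}<2.6$.
\item Each row's expected overlap in (N2) is at most $\varepsilon d/2$. This is because every product involves two bumps whose centers are at least $5^{-b}$ apart, so it is exponentially small in $r^{-2}$.
\item For $B=B(z,t)$ with $t\in[a,2a]$, the mean of $\eta(j,B)$ is at most $\frac12(\xi+\frac12)\rho|B|$. Indeed, at most one point $y^A_j+\pi(\bs e)$ lies within $5^{-b}/3$ of $z$. Its term is at most $\rho$ and is present for at most half of the colors. The other terms are exponentially small in $r^{-2}$.
\end{itemize}
There are $O(n^2)$ distinct sets $B$, and $d/\log n\to\infty$. Bernstein's inequality for weighted Poisson sums and a union bound give (N1)--(N3) with probability $1-o(1)$.

\textbf{A candidate fits at most one explanation.}
Suppose that $D$ is $\delta$-accurate for both $A$ and $A'\ne A$. Choose a non-zero row $l$ of $A+A'$, and divide the nodes into two classes according to $((A+A')\bs c_i)_l$. Partition the circle into $\lceil1/r\rceil$ equal arcs, and place the nodes according to $y^A$. On the equidistribution event, each class has at least $45\%$ of the nodes of each arc. At most $0.4n$ nodes are exceptional for $A$ or $A'$. Hence some arc contains non-exceptional nodes $i,j$ of different classes.

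Accuracy for $A$ gives $D_{ij}\le1+2\delta<2$. On the other hand, $y_i^{A'}-y_j^{A'}=y_i^A-y_j^A+\pi(\bs e)$ for some $\bs e\in\{-2,\ldots,2\}^b$ with $e_l$ odd. Thus $\dist(y_i^{A'},y_j^{A'})\ge5^{-b}/r-1$, and accuracy for $A'$ gives $D_{ij}>2$ for small $r$. This is a contradiction.

Now draw $A$ uniformly. An estimator whose input is independent of $A$ given $(s,\bs c)$ succeeds, on the equidistribution event, with probability at most $J2^{-b(b-1)/2}$. This proves (a) for $T=0$.

For $T>0$, note that under every $A$ the ball $B(y^A_{u_0},a)$ is contained in
\[
\{i\mid\ell(s_i,s_{u_0}+\pi(\bs v))\le a\text{ for some }\bs v\in\{-1,0,1\}^b\}.
\]
This set does not depend on $A$, and with probability $1-o(1)$ it is at most $2\cdot3^b$ times as large as the ball. The law of the trusted nodes is then bounded by $(2\cdot3^b)^T$ times the law of a uniform sample from this set. The success probability, averaged over $A$, therefore obeys the bound in (a). So the bound holds for some $A$.

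\textbf{Proof of (b).}
Put $g_{ij}=\mu(s_i-s_j)+\mu(s_i-s_j-1/2)$, and put $y_i^\theta=s_i+\theta_i/2$ for $\theta\in\{0,1\}^n$. For each $\theta$, split the Poisson weights as above. The law of $(s,w)$ does not depend on $\theta$, and the noise mean is $\mu(y_i^\theta-y_j^\theta-1/2)$.

Conditions (N1) with $\alpha=3$ and (N2) follow as before. The average of the noise mean over any ball of radius in $[a,2a]$ is at most $(1-c)\rho$, because a fixed fraction of the ball is at distance at least $a/4$ from the peak of the bump. Hence (N3) holds with $\xi=1$, with probability $1-o(1)$.

Suppose that $D$ is accurate for $\theta$ and $\theta'$, and place the nodes in the same arcs according to $y^\theta$. Comparing $D_{ij}$ as above shows that $\theta_i+\theta_i'\bmod2$ is constant on the non-exceptional nodes of each arc. Thus, for large $n$, one candidate is accurate for at most
\[
2^{\lceil1/r\rceil}\sum_{l\le0.4n}\binom nl\le2^{\lceil1/r\rceil+0.971n}\le2^{0.98n}
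\]
vectors $\theta'$. Averaging over uniform $\theta$ proves the assertion. \qed

\end{document}
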